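\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{enumitem}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A short proof of the sketching theorem for\\ ordered-neighborhood graph kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Draief, Kutzkov, Scaman and Vojnovic on sketching polynomial and cosine kernels of graphs with ordered neighborhoods. One bound on the expected error of a node pair is summed over all pairs. The argument needs no analysis of hash collisions, no separate norm estimator and no union bound. It yields the original error guarantee, with the factor $\log M+\log n$ in the sketch size, for $M$ graphs on $n$ nodes, replaced by the degree $p$ of the kernel. The time and space bounds are the original ones when, as in the original proof, updating a sketch counts as one step.
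\end{abstract}

\section{Introduction}

In many networks the edges at a node come in a natural order, such as the order of their creation. The KONG framework of Draief, Kutzkov, Scaman and Vojnovic~\cite{kong} uses this order for classification. It turns the depth-$h$ neighborhood of each node into a string, compares the $k$-gram counts of two strings by a polynomial or cosine kernel of degree $p$, and sums over node pairs to obtain a graph kernel $K$.

Their main result~\cite[Theorem~1]{kong} concerns $M$ graphs with at most $n$ nodes and $m$ edges each. It states that sketches of size
\begin{equation}\label{eq:old}
b=O\Big(\frac{\log M+\log n}{\alpha^2\varepsilon^2}\log\frac1\delta\Big)
\end{equation}
approximate any given kernel value to within $\varepsilon(K+R^{2p}\alpha T_{<\alpha})$ with probability $1-\delta$, and that a sketch takes time $O(mkph+npb\log b)$ and space $O(nb)$. Here $R$ bounds the norms of the count vectors and $T_{<\alpha}$ is the number of dissimilar node pairs.

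The proof below rests on three observations. (a) The Walsh--Hadamard transform of a hashed histogram is a list of pairwise independent random sign projections, so its variance analysis is that of independent samples. (b) A sketch for the cosine kernel can be divided by its own norm. (c) Expected errors add, so no individual node pair has to be approximated well.

\paragraph{Related work}
The only earlier proof we know is the original one. It imports the variance bound for Tensor-Sketch~\cite{pp13} and the norm estimate of Count-Sketch~\cite{ccf}, derives separate tail bounds for similar and dissimilar node pairs, and takes a union bound. The imported variance bound was wrong in its dependence on $p$; the valid bound has a factor $3^p$~\cite{anw,pp25}.

Our tools have well-known precedents. The fourth-moment calculation and the use of a median are as in Alon, Matias and Szegedy~\cite{ams}. Kar and Karnick~\cite{kk} used products of sign projections for polynomial kernels. Pairwise independence of parities is familiar from the Goldreich--Levin theorem~\cite{gl}. Our product map is a variant of degree-two Tensor-Sketch left in the transform domain, and Hadamard transforms serve a similar purpose in~\cite{ahle,ak}. Sketching again after each multiplication, to avoid the factor $3^p$, is due to Ahle et al.~\cite{ahle}; the induction along a chain in Lemma~\ref{lem:pair} also appears in~\cite{tessal}. Kriege et al.~\cite{kriege} lift approximate feature maps from nodes to graphs in a general setting. The use of prefixes and suffixes in Lemma~\ref{lem:cost} comes from~\cite{kong}. None of these results is assumed here.

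\paragraph{Contributions}
\begin{itemize}[leftmargin=*]
\item We prove the theorem from first principles, including the variance bound, by one argument for all degrees and both kernels.
\item We obtain sketch size $O(p\,\alpha^{-2}\varepsilon^{-2}\log(1/\delta))$. This improves on~\eqref{eq:old} for fixed $p$ and implies it whenever $p=O(\log M+\log n)$. A final compression brings the stored sketch within~\eqref{eq:old} for every $p$.
\item We make two qualifications explicit, both of which also apply to the original algorithm. The working size $b$ in the resource bounds depends on $p$, and the term $mkph$ counts sketch updates. We do not prove that term as a bound on word operations for general $h$. For the original sketch, that reading would give triangle counting in time $O(n^2\log n)$.
\end{itemize}

\paragraph{Paper outline}
Section~\ref{sec:prel} defines the kernels and the cost model. Section~\ref{sec:main} gives the algorithm, three lemmas and the theorem, and then explains the two qualifications. Section~\ref{sec:concl} concludes.

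\section{Preliminaries}\label{sec:prel}

\paragraph{Notation and problem formulation}
A graph $G=(V,E,\ell,\tau)$ has node labels $\ell(v)$ from a finite alphabet and an order $\tau_v$ on each neighborhood $N_v$. Put $s_v^0=\ell(v)$. For $1\le i\le h$, let $s_v^i$ be the concatenation of the strings $s_u^{i-1}$, $u\in N_v$, in the order $\tau_v$. The node string $S_v$ is the concatenation of a prescribed subsequence of $s_v^0,\dots,s_v^h$. We also allow the Weisfeiler--Lehman variant of~\cite{kong}, in which each $s_v^i$ with $i\ge1$ starts with the extra letter $\ell(v)$ and $S_v=s_v^h$. The vector $x_v$ lists the number of occurrences in $S_v$ of each $k$-gram, that is, each word of length $k$.

\paragraph{String kernels and graph kernels}
Let $\cos(x,y)=\ip xy/(\|x\|\|y\|)$, with value $0$ if either vector is zero. Both base kernels have the form
\[
\kappa(x,y)=\rho(x,y)\cos(x,y)^p,\qquad
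\rho(x,y)=\begin{cases}\|x\|^p\|y\|^p&\text{for the polynomial kernel,}\\ 1&\text{for the cosine kernel.}\end{cases}
\]
As in~\cite{kong}, the kernel $(\ip xy+c)^p$ is covered by giving each $x_v$ an extra coordinate $\sqrt c$; norms and cosines then refer to the extended vectors. The graph kernel is
\[
K(G,H)=\sum_{u\in V(G),\,v\in V(H)}\kappa(x_u,x_v).
\]
Let $T_{<\alpha}$ be the number of pairs in this sum with $\cos(x_u,x_v)^p<\alpha$. Let $R$ bound all norms $\|x_v\|$ in the polynomial case, and let $R=1$ in the cosine case. Thus $\rho(x_u,x_v)\le R^{2p}$.

\paragraph{Sign matrices}
Let $d=2^r-1$. Let $g$ be a 4-wise independent hash function from a finite set to $\F_2^r$, meaning that its values at up to four distinct points are independent and uniform. A random polynomial of degree at most three over a large enough binary field, truncated to $r$ bits, is such a function. The \emph{sign matrix} of $g$ has $d$ rows and entries
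\[
W_{jt}=(-1)^{j\cdot g(t)},\qquad j\in\F_2^r\setminus\{0\}.
\]
Two distinct nonzero vectors $j,j'$ are linearly independent over $\F_2$, so $(j\cdot g(t),j'\cdot g(t))$ is uniform on $\F_2^2$. Hence \emph{the entries in any two rows and four columns of $W$ are independent uniform signs}.

The \emph{table} of a vector $x$ is the array $C[a]=\sum_{t:g(t)=a}x_t$, $a\in\F_2^r$. Since $(Wx)_j=\sum_a(-1)^{j\cdot a}C[a]$, the fast Walsh--Hadamard transform computes $Wx$ from the table in $O(d\log d)$ operations.

\paragraph{Cost model}
We use the conventions implicit in the proof in~\cite{kong}. A number or a $k$-gram occupies $O(1)$ words, and arithmetic and hashing take constant time. A \emph{sketch update} also counts as one step. It clears a string's sketch, inserts one $k$-gram into it, or adds another sketch to it. Here a string's sketch consists of one table for each independent repetition. We report the cost without this last convention as well. Logarithms in $O(\cdot)$ are read as at least $1$.

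\section{Main results}\label{sec:main}

\paragraph{Algorithm}
Two independent sign matrices $W,W'$ with $d$ rows define the \emph{product map}
\[
P(a,x)=d^{-1/2}\,(Wa)\circ(W'x),
\]
where $\circ$ is the coordinatewise product. Draw independent product maps $P_1,\dots,P_p$, shared by all graphs, and set
\[
z_0(x)=1\in\mathbb R,\qquad z_l(x)=P_l(z_{l-1}(x),x)\quad(1\le l\le p).
\]
Let $\psi(x)=z_p(x)$ for the polynomial kernel. For the cosine kernel let $\psi(x)=z_p(x)/\|z_p(x)\|$, or $0$ if $z_p(x)=0$. Algorithm~\ref{alg} computes $\Psi(G)=\sum_v\psi(x_v)$. The sketch of $G$ consists of $L$ independent repetitions of $\Psi(G)$ and has size $b=Ld$. The estimate $\hat K(G,H)$ is the median of the $L$ inner products $\ip{\Psi(G)}{\Psi(H)}$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Graph $G=(V,E,\ell,\tau)$, parameters $h,k$, product maps $P_1,\dots,P_p$}
$a_v\gets1$ for all $v\in V$\;
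\For{$l=1$ to $p$}{
  Build the tables of all $x_v$ for the second matrix of $P_l$ (Lemma~\ref{lem:cost})\;
  $a_v\gets P_l(a_v,x_v)$ for all $v\in V$\;
}
For the cosine kernel, scale every nonzero $a_v$ to unit length\;
\Return{$\sum_{v\in V}a_v$}
\caption{\textsc{GraphSketch}, one repetition}\label{alg}
\end{algorithm}

\paragraph{Sketching of the base kernel}
We first analyze one multiplication, and then one pair of nodes.

\begin{lemma}\label{lem:step}
For fixed vectors $a,a',x,x'$, the random variable $\ip{P(a,x)}{P(a',x')}$ has mean $\ip a{a'}\ip x{x'}$ and variance at most $\frac9d\|a\|^2\|a'\|^2\|x\|^2\|x'\|^2$.
\end{lemma}

\begin{proof}
The variable is the average of the $d$ terms $Y_j=(Wa)_j(Wa')_j(W'x)_j(W'x')_j$. Each monomial of $Y_j$ or $Y_jY_{j'}$ involves at most two rows and four columns of each matrix. We may therefore compute the mean and variance as if all entries were independent signs, in which case the $Y_j$ are independent. A vector $\sigma$ of independent signs satisfies
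\[
\E\,\ip\sigma a\ip\sigma{a'}=\ip a{a'},\qquad
\E\,\ip\sigma a^4=3\|a\|^4-2\sum_ta_t^4\le3\|a\|^4 .
\]
The first identity gives the mean. The second, with Cauchy--Schwarz, gives $\E Y_j^2\le 3\|a\|^2\|a'\|^2\cdot3\|x\|^2\|x'\|^2$.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $d\ge9p$ and $\gamma=\sqrt{18p/d}$. For both kernels and all $x,y$,
\[
\E\,\big|\ip{\psi(x)}{\psi(y)}-\kappa(x,y)\big|\le3\gamma\,\rho(x,y).
\]
\end{lemma}

\begin{proof}
If $x$ or $y$ is zero, so is the error. Otherwise we may take both to be unit vectors, because $z_p(\lambda x)=\lambda^pz_p(x)$. Put $X_l=\ip{z_l(x)}{z_l(y)}$ and $q=1+9/d$. We claim that for all unit $x,y$,
\[
\E X_l=\ip xy^l,\qquad \Var X_l\le q^l-1 .
\]
This is clear for $l=0$. The claim for $l-1$, applied to $(x,x)$ and $(y,y)$, bounds both $\E\|z_{l-1}(x)\|^4$ and $\E\|z_{l-1}(y)\|^4$ by $q^{l-1}$. Condition on $P_1,\dots,P_{l-1}$ and apply Lemma~\ref{lem:step}. The conditional mean of $X_l$ is $\ip xyX_{l-1}$, which gives $\E X_l$. By the law of total variance and Cauchy--Schwarz,
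\[
\Var X_l\le\Var X_{l-1}+\tfrac9d\,\E\big[\|z_{l-1}(x)\|^2\|z_{l-1}(y)\|^2\big]
\le q^{l-1}-1+\tfrac9d\,q^{l-1}=q^l-1 .
\]
This proves the claim. Since $q^p-1\le e^{9p/d}-1\le\gamma^2$, we obtain
\begin{equation}\label{eq:mean}
\E\,|X_p-\ip xy^p|\le\gamma,
\end{equation}
which settles the polynomial kernel.

For the cosine kernel put $A=\|z_p(x)\|$ and $B=\|z_p(y)\|$, so that $X_p=AB\ip{\psi(x)}{\psi(y)}$. As $|\ip{\psi(x)}{\psi(y)}|\le1$ and $AB$ lies between $A^2$ and $B^2$,
\[
|\ip{\psi(x)}{\psi(y)}-X_p|\le|1-AB|\le|1-A^2|+|1-B^2| .
\]
Each of the last two terms has mean at most $\gamma$, by~\eqref{eq:mean} for $(x,x)$ and $(y,y)$. Adding~\eqref{eq:mean} for $(x,y)$ gives $3\gamma$.
\end{proof}

\paragraph{Sketching of $k$-gram frequency vectors}
The node strings can be exponentially long, but their tables can be built without writing them out.

\begin{lemma}\label{lem:cost}
The sketch of a graph with at most $n$ nodes and $m$ edges can be computed with $O(mkph)$ sketch updates and $O(mkph+npb\log b)$ other operations, in space $O(nb)$. All but $O(mph)$ of the updates are insertions.
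\end{lemma}

\begin{proof}
Fix $l$. Represent a string by its sketch, its first $k-1$ letters and its last $k-1$ letters; if the string is shorter, both ends are the whole string. To append $s'$ to $s$, add their sketches and insert the $k$-grams that cross the junction. These are exactly the at most $k-1$ $k$-grams of the stored suffix of $s$ followed by the stored prefix of $s'$. The ends of $ss'$ are read from the four stored ends. Thus an append takes one addition and $O(k)$ further steps.

Initializing all nodes takes $O(nb)$ operations. This also deals with isolated nodes, whose strings have at most one letter. At most $2m$ nodes remain. In round $i=1,\dots,h$, form each $s_v^i$ by appending the strings of the previous round, and append it to the part of $S_v$ built so far if the traversal uses it. A round takes $O(m)$ clearings and appends, and only $O(1)$ representations per node are kept.

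We now have the tables of all $x_v$, after adding the extra coordinate $\sqrt c$ if there is one. For each node and repetition, the table of $a_v$ takes $O(d)$ operations, and two transforms give $P_l(a_v,x_v)$. This costs $O(nb\log b)$ in total. Repeat for $l=1,\dots,p$ in the same space. The hash functions occupy $O(pL)$ words, which is $O(b)$ for the values $d\ge p$ that we use.
\end{proof}

The main theorem follows by summing Lemma~\ref{lem:pair} over node pairs.

\begin{theorem}\label{thm}
Let $G_1,\dots,G_M$ have at most $n$ nodes and $m$ edges each, and let $K$ be the graph kernel with polynomial or cosine base kernel of degree $p$. For $\alpha\in(0,1]$ and $\varepsilon,\delta\in(0,1)$ there is a sketch size
\[
b=O\Big(\frac{p}{\alpha^2\varepsilon^2}\log\frac1\delta\Big)
\]
such that each pair $G_i,G_j$ satisfies, with probability at least $1-\delta$,
\[
|\hat K(G_i,G_j)-K(G_i,G_j)|\le\varepsilon\big(K(G_i,G_j)+R^{2p}\alpha T_{<\alpha}\big).
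\]
In the cost model of Section~\ref{sec:prel}, sketching a graph takes time $O(mkph+npb\log b)$ and space $O(nb)$. All implied constants are absolute.
\end{theorem}

\begin{proof}
Write $K=K(G_i,G_j)$ and $\Delta=K+R^{2p}\alpha T_{<\alpha}$. Frequency vectors are nonnegative, so every node pair satisfies
\[
\alpha\le\cos(x_u,x_v)^p+\alpha\,\mathbf 1[\cos(x_u,x_v)^p<\alpha].
\]
Multiplying by $\rho(x_u,x_v)\le R^{2p}$ and summing gives $\alpha\sum_{u,v}\rho(x_u,x_v)\le\Delta$.

Take the least $d=2^r-1$ with $d\ge2592\,p/(\alpha\varepsilon)^2$, so that $3\gamma\le\alpha\varepsilon/4$. By the triangle inequality and Lemma~\ref{lem:pair},
\begin{equation}\label{eq:sum}
\E\,\big|\ip{\Psi(G_i)}{\Psi(G_j)}-K\big|\le\frac{\alpha\varepsilon}4\sum_{u,v}\rho(x_u,x_v)\le\frac{\varepsilon\Delta}4 .
\end{equation}
By Markov's inequality, one repetition errs by more than $\varepsilon\Delta$ with probability at most $1/4$. The median does so only if at least half of the repetitions do, which has probability at most $e^{-2L(1/4)^2}=e^{-L/8}$ by Hoeffding's inequality. Take $L$ to be the least odd integer that is at least $8\ln(1/\delta)$. Then $b=Ld$ is as stated, and Lemma~\ref{lem:cost} gives the time and space.
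\end{proof}

To cover all pairs of graphs simultaneously, replace $\delta$ by $\delta/M^2$. The proof is now complete; the rest of this section explains the two qualifications from the introduction.

\paragraph{Dependence on the degree}
For the sketch of~\cite{kong}, the constant in~\eqref{eq:old} cannot be independent of $p$. Let $G$ consist of two adjacent nodes with different labels, with $k=h=1$ and $S_v=s_v^0s_v^1$. Both frequency vectors equal $(1,1)$, so $K(G,G)>0$ and $T_{<\alpha}=0$. A Count-Sketch with $b$ buckets maps $(1,1)$ to zero with probability $1/(2b)$, when the two labels collide with opposite signs. Tensor-Sketch convolves $p$ independent Count-Sketches. For fixed $b$ it therefore vanishes with probability tending to $1$ as $p\to\infty$, and the guarantee fails.

With our sketch, the \emph{stored} size can nevertheless be made independent of $p$. Store $P_0(1,\Psi(G))$, where $P_0$ is a fresh product map with $d_0$ rows, shared by all graphs. By Lemma~\ref{lem:step}, this increases the expected error in~\eqref{eq:sum} by at most
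\[
\frac3{\sqrt{d_0}}\,\E\big[\|\Psi(G_i)\|\|\Psi(G_j)\|\big]
\le\frac3{\sqrt{d_0}}\sum_{u,v}\E\big[\|\psi(x_u)\|\|\psi(x_v)\|\big]
\le\frac3{\sqrt{d_0}}\sum_{u,v}\rho(x_u,x_v).
\]
The last step uses Cauchy--Schwarz and $\E\|z_p(x)\|^2=\|x\|^{2p}$, or $\|\psi(x)\|\le1$ in the cosine case. Taking $d_0\ge576/(\alpha\varepsilon)^2$ and quadrupling the lower bound on $d$ restores~\eqref{eq:sum}. Hence stored size $O(\alpha^{-2}\varepsilon^{-2}\log(1/\delta))$ gives the error guarantee for every $p$. Time and working space remain those of Theorem~\ref{thm}.

\paragraph{Cost of sketch updates}
In word operations an insertion costs $O(L)$, and a clearing or addition costs $O(b)$. Lemma~\ref{lem:cost} then gives a total of
\[
O\big(mph(kL+b)+npb\log b\big).
\]
For $h=1$ each edge appends a single letter, which needs no addition, and the total is $O(mkpL+npb\log b)$.

The algorithm of~\cite{kong} has the same costs. It adds Count-Sketches along every edge and takes a median of independent repetitions, and neither is charged in its term $mkph$. Removing the cost of the additions from that algorithm would have a strong consequence. Take an undirected graph with adjacency matrix $A$ and distinct labels in $\mathbb Z_n$. Let $k=1$, $h=p=2$ and $b=n$, with bucket functions $t\mapsto t$ and $t\mapsto-t$ and all signs positive. Coordinate $0$ of the graph's Tensor-Sketch is then $\sum_v\|x_v\|^2$. The choices $S_v=s_v^1$, $s_v^2$ and $s_v^1s_v^2$ yield $\|A\|_F^2$, $\|A^2\|_F^2$ and $\|A+A^2\|_F^2$, and hence $\operatorname{tr}A^3$. Computing that sketch for given hash functions in $O(mkph+npb\log b)$ word operations would thus count triangles in time $O(n^2\log n)$. We know of no algorithm that fast.

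\section{Conclusions}\label{sec:concl}

The KONG guarantee follows from the fourth moment of a random sign sum and linearity of expectation. The argument also shows that, for a given pair of graphs, the sketch size need not grow with the graphs or with the collection. We leave open whether a different sketch can achieve the same guarantee in $O(mkph+npb\log b)$ word operations for all values of the parameters.

\begin{thebibliography}{99}
\bibitem{ahle} T.~D. Ahle, M.~Kapralov, J.~B.~T. Knudsen, R.~Pagh, A.~Velingker, D.~P. Woodruff and A.~Zandieh. Oblivious sketching of high-degree polynomial kernels. In \emph{SODA}, 2020. arXiv:1909.01410.
\bibitem{ams} N.~Alon, Y.~Matias and M.~Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. Syst. Sci.}, 58(1):137--147, 1999.
\bibitem{ak} J.~Andersson and M.~Karppa. Engineering compressed matrix multiplication with the fast Walsh--Hadamard transform. arXiv:2601.09477, 2026.
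\bibitem{anw} H.~Avron, H.~L. Nguyen and D.~P. Woodruff. Subspace embeddings for the polynomial kernel. In \emph{NIPS}, 2014.
\bibitem{ccf} M.~Charikar, K.~Chen and M.~Farach-Colton. Finding frequent items in data streams. In \emph{ICALP}, 2002.
\bibitem{kong} M.~Draief, K.~Kutzkov, K.~Scaman and M.~Vojnovic. KONG: Kernels for ordered-neighborhood graphs. In \emph{NeurIPS}, pages 4051--4060, 2018. We refer to the version arXiv:1805.10014.
\bibitem{gl} O.~Goldreich and L.~A. Levin. A hard-core predicate for all one-way functions. In \emph{STOC}, 1989.
\bibitem{kk} P.~Kar and H.~Karnick. Random feature maps for dot product kernels. In \emph{AISTATS}, 2012.
\bibitem{kriege} N.~M. Kriege, M.~Neumann, C.~Morris, K.~Kersting and P.~Mutzel. A unifying view of explicit and implicit feature maps of graph kernels. arXiv:1703.00676, 2017.
\bibitem{pp13} N.~Pham and R.~Pagh. Fast and scalable polynomial kernels via explicit feature maps. In \emph{KDD}, 2013.
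\bibitem{pp25} N.~Pham and R.~Pagh. Tensor Sketch: Fast and scalable polynomial kernel approximation. arXiv:2505.08146, 2025.
\bibitem{tessal} O.~Whitaker, M.~Chen, A.~Subramanian, C.~Lindholm and H.~Solberg. TESSAL: Chain tensor-sketched deep analytic continual learning. arXiv:2611.36006, 2026.
\end{thebibliography}

\end{document}
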